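# Convergence of Nonconvex Sparse and Low-Rank Models with Dual Momentum: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Wu and Ding studied the alternating direction method of multipliers (ADMM) with dual momentum for nonconvex Robust Principal Component Analysis (RPCA) and Low-Rank Representation (LRR). Their main result asserts that the iterates are bounded, that their accumulation points satisfy the Karush–Kuhn–Tucker (KKT) conditions, and that the rate is $O(1/K)$. We first give a short proof of boundedness and of a geometric rate, without the auxiliary hypotheses of the original theorems. Then we show that the KKT assertion is false for both models, already for $1\times1$ matrices, and we prove it under one further hypothesis. Finally, for RPCA with convergent multipliers, we show that the assertion holds for all instances exactly when the reciprocals of the penalty parameters are not summable.**

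## I. INTRODUCTION

Sparse and low-rank models separate a data matrix $D$ into a structured part and an error. Wu and Ding [1] replace the rank by a surrogate $\hat g(L)=\sum_i g(\sigma_i(L))$, where $g$ is concave. This gives the nonconvex RPCA problem

$$\min_{L,E}\ \hat g(L)+h(E)\quad\text{s.t. } D=L+E,\tag{1}$$

with $h=\lambda\|\cdot\|_1$ and $\lambda>0$. It also gives the nonconvex LRR problem

$$\min_{L,Z,E}\ \hat g(L)+h(E)\quad\text{s.t. } D=AZ+E,\ \ Z=L,\tag{2}$$

where $A$ is a dictionary and $h$ is $\lambda$ times the $L_1$ or $L_{2,1}$ norm. Both are solved by ADMM with extrapolated multipliers and geometrically growing penalties. The main result of [1] is its convergence analysis, which is divided into seven theorems.

**That result cannot be proved in full, because its KKT part (Theorems 3 and 6 of [1]) is false.** We prove the other parts in stronger form, and we refute and repair the KKT part. Our Theorems 1–7 correspond to the theorems of [1] with the same numbers.

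The contributions are as follows. (A) We prove boundedness (Theorems 1, 2 and 5) and convergence of the whole primal sequence at a geometric rate (Theorems 4 and 7). The proof uses one estimate for a proximal step and one geometric series. It needs neither the augmented Lagrangian estimates and the appendix of [1], nor its summability, finite termination and monotone residual hypotheses. (B) We identify the term missing from the KKT conditions and obtain corrected statements (Theorems 3 and 6). (C) We give counterexamples that use the regularizer of [1] (Theorems 8 and 9). (D) We show that the RPCA assertion becomes true when the penalties grow slowly enough (Theorem 10, in the Appendix). Nothing else depends on this last theorem.

**Notations**: $\|\cdot\|$ is the Frobenius norm, $\langle\cdot,\cdot\rangle$ is its inner product, and $n$ is the number of singular values of $L$. We write $\operatorname{prox}_{f/\mu}(P)$ for the set of minimizers of $f+\frac\mu2\|\cdot-P\|^2$. The symbol $\partial f$ denotes the limiting subdifferential [2, Ch. 8]. It has a closed graph when $f$ is continuous, and it is the usual subdifferential when $f$ is convex. For concave $g$ and $t>0$, the elements of $\partial g(t)$ are supergradients.

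## II. BACKGROUND AND RELATED WORK

### A. Nonconvex surrogates

We keep Assumption 2 of [1].

[**Assumption**] The function $g:[0,\infty)\to\mathbb R$ is concave and nondecreasing, with bounded slopes: $0\le g(t)-g(s)\le m(t-s)$ for $0\le s\le t$.

By Weyl's inequality $|\sigma_i(X)-\sigma_i(X')|\le\|X-X'\|$, the surrogate $\hat g$ is $mn$-Lipschitz. We fix a number $M\ge mn$ that is also a Lipschitz constant of $h$.

### B. ADMM with increasing penalties

For convex RPCA without momentum, Lin, Chen and Ma [3] use the boundedness of the multipliers. They prove convergence to an optimum for nondecreasing penalties with $\sum_k1/\mu_k=\infty$, and they show that it may fail when the sum is finite. Our counterexamples are instances of the same phenomenon.

The idea of summing steps of size $O(1/\mu_k)$ is also known. Dutta et al. [4] use it for weighted singular value thresholding, and Chan, Wang and Elgendy [5] use it for plug-and-play ADMM. Here we observe that it replaces the momentum calculations of [1], and we extend it to the three blocks of LRR by a cancellation.

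For nonconvex RPCA without momentum, Kang, Peng and Cheng [6] obtain boundedness from the augmented Lagrangian, as [1] does. They obtain stationarity by assuming $\mu_k(E^{k+1}-E^k)\to0$, and this is the hypothesis that we restore in Theorem 3. Their LRR analysis [7] assumes that the dictionary has full column rank. We make no assumption on $A$.

## III. RPCA AND LRR WITH DUAL MOMENTUM

All matrices start at zero. The penalties are $\mu_k=\mu_0\kappa^k$ with $\mu_0>0$ and $\kappa>1$, so

$$S:=\sum_{k\ge0}1/\mu_k<\infty .$$

The momentum weights of [1] are $\beta_k=(\alpha_k-1)/\alpha_{k+1}$, where the recursion [1, (29)] gives $\alpha_k=\sqrt{1+k/4}$. We use only that $\beta_0=0$, $0\le\beta_k\le1$ and $\beta_k\to1$. Every multiplier is extrapolated by

$$\hat Y^{k+1}=Y^{k+1}+\beta_k(Y^{k+1}-Y^k).\tag{3}$$

**Algorithm 1** (RPCA; Algorithm 3 of [1]). For $k=0,1,\dots$, compute

$$\begin{aligned}
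L^{k+1}&\in\operatorname{prox}_{\hat g/\mu_k}(D-E^k+\hat Y^k/\mu_k),\\
E^{k+1}&\in\operatorname{prox}_{h/\mu_k}(D-L^{k+1}+\hat Y^k/\mu_k),\\
Y^{k+1}&=\hat Y^k+\mu_k(D-L^{k+1}-E^{k+1}),
\end{aligned}$$

and apply (3).

**Algorithm 2** (LRR; Algorithm 4 of [1]). For $k=0,1,\dots$, compute

$$\begin{aligned}
L^{k+1}&\in\operatorname{prox}_{\hat g/\mu_k}(Z^k+\hat Y_2^k/\mu_k),\\
Z^{k+1}&=(I+A^TA)^{-1}\big(A^T(D-E^k)+L^{k+1}+(A^T\hat Y_1^k-\hat Y_2^k)/\mu_k\big),\\
E^{k+1}&\in\operatorname{prox}_{h/\mu_k}(D-AZ^{k+1}+\hat Y_1^k/\mu_k),\\
Y_1^{k+1}&=\hat Y_1^k+\mu_k(D-AZ^{k+1}-E^{k+1}),\\
Y_2^{k+1}&=\hat Y_2^k+\mu_k(Z^{k+1}-L^{k+1}),
\end{aligned}$$

and apply (3) to both multipliers.

These are the block minimizations of the augmented Lagrangians [1, (28), (33)]. We have corrected the sign of the multiplier in [1, (16), (17)] and a missing plus sign in [1, (23)] to agree with them.

The KKT conditions of (1) and (2) are, respectively,

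$$D=L+E,\qquad Y\in\partial h(E),\qquad Y\in\partial\hat g(L),\tag{4}$$

$$D=AZ+E,\quad Z=L,\quad Y_1\in\partial h(E),\quad Y_2\in\partial\hat g(L),\quad A^TY_1=Y_2.\tag{5}$$

Theorems 3 and 6 of [1] assert them at accumulation points, under the hypothesis that each multiplier satisfies

$$\hat Y^{k+1}-\hat Y^k\to0.\tag{H}$$

There, (H) is identified with the stronger property that $\{\hat Y^k\}$ is Cauchy. Our Theorems 3 and 6 use only (H), while our counterexamples satisfy the stronger property.

## IV. CONVERGENCE ANALYSIS

[**Lemma 1**]: Let $f$ be $C$-Lipschitz, let $X\in\operatorname{prox}_{f/\mu}(P)$, and put $G=\mu(P-X)$. Then $G\in\partial f(X)$ and $\|G\|\le C$.

(*Proof*): Comparing the minimizer $X$ with $X+H$ gives

$$\langle G,H\rangle\le f(X+H)-f(X)+\tfrac\mu2\|H\|^2\quad\text{for all }H.\tag{6}$$

Hence $G\in\partial f(X)$. Taking $H=tG$ and letting $t\downarrow0$ gives $\|G\|^2\le C\|G\|$. ∎

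### A. RPCA

Put $W^{k+1}=\mu_k(E^{k+1}-E^k)$ and $G^{k+1}=\hat Y^k+\mu_k(D-E^k-L^{k+1})$. By Lemma 1 and the definition of $Y^{k+1}$, for $k\ge1$,

$$Y^k\in\partial h(E^k),\qquad G^k=Y^k+W^k\in\partial\hat g(L^k),\qquad \|Y^k\|,\|G^k\|\le M.\tag{7}$$

[**Theorem 1**]: In Algorithm 1, $\|Y^k\|\le M$ and $\|\hat Y^k\|\le3M$.

(*Proof*): Combine (7) and (3). ∎

[**Theorem 2**]: The sequence $(L^k,E^k)$ converges to a pair $(L^*,E^*)$ with $D=L^*+E^*$. In particular, it is bounded.

(*Proof*): By (7) and Theorem 1,

$$\|E^{k+1}-E^k\|=\frac{\|G^{k+1}-Y^{k+1}\|}{\mu_k}\le\frac{2M}{\mu_k},\qquad
\|D-L^{k+1}-E^{k+1}\|=\frac{\|Y^{k+1}-\hat Y^k\|}{\mu_k}\le\frac{4M}{\mu_k}.\tag{8}$$

Since $S<\infty$, the first bound shows that $E^k$ converges. The second then shows that $L^k\to D-E^*$. ∎

The next lemma is needed only for the KKT conditions.

[**Lemma 2**]: If $\{Y^k\}$ is bounded and (3) and (H) hold, then $Y^k-\hat Y^k\to0$ and $Y^{k+1}-\hat Y^k\to0$.

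(*Proof*): Put $\Delta^k=Y^k-Y^{k-1}$. By (3),

$$(1+\beta_k)\Delta^{k+1}=\beta_{k-1}\Delta^k+(\hat Y^{k+1}-\hat Y^k).$$

So the finite number $\delta=\limsup\|\Delta^k\|$ satisfies $2\delta\le\delta$, and $\Delta^k\to0$. Both claims follow from $\hat Y^k-Y^k=\beta_{k-1}\Delta^k$. ∎

[**Theorem 3**]: Under (H), every accumulation point $(L^*,E^*,Y^*,\hat Y^*)$ of Algorithm 1 satisfies

$$D=L^*+E^*,\qquad \hat Y^*=Y^*\in\partial h(E^*),\qquad \operatorname{dist}\big(Y^*,\partial\hat g(L^*)\big)\le\limsup_k\|W^k\|.$$

In particular, it satisfies (4) if $\mu_k(E^{k+1}-E^k)\to0$.

(*Proof*): The two equalities come from Theorem 2 and Lemma 2. Pass to a further subsequence on which the bounded sequence $W^k$ has a limit $W^*$. Then (7) gives $Y^*\in\partial h(E^*)$ and $Y^*+W^*\in\partial\hat g(L^*)$. ∎

The term $W^k$ is lost in [1, (46)], where the optimality condition for $L^{k+1}$ is written with $E^{k+1}$ in place of $E^k$.

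[**Theorem 4**]: In Algorithm 1, $\|L^K-L^*\|+\|E^K-E^*\|=O(\kappa^{-K})$. Consequently,

$$\|L^K-L^{K-1}\|^2+\|E^K-E^{K-1}\|^2=O(\kappa^{-2K})=O(1/K).$$

(*Proof*): Summing the first bound in (8) over $k\ge K$ gives $\|E^K-E^*\|\le2MS\kappa^{-K}$. The second gives $\|L^K-L^*\|\le\|E^K-E^*\|+4M/\mu_{K-1}$. ∎

### B. LRR

In this subsection, put $W^{k+1}=\mu_k(Z^{k+1}-Z^k)$ and $G^{k+1}=\hat Y_2^k+\mu_k(Z^k-L^{k+1})$. By Lemma 1 and the definitions of the multipliers, for $k\ge1$,

$$Y_1^k\in\partial h(E^k),\qquad G^k=Y_2^k-W^k\in\partial\hat g(L^k),\qquad\|Y_1^k\|,\|G^k\|\le M.\tag{9}$$

The term $W^k$ is again missing from [1, (60)], so the boundedness of $Y_2^k$ needs a new argument. Multiply the $Z$-update by $\mu_k(I+A^TA)$, subtract $\mu_k(I+A^TA)Z^k$, and use $\mu_k(D-AZ^k-E^k)=\kappa(Y_1^k-\hat Y_1^{k-1})$. For $k\ge1$, this gives

$$(I+A^TA)\,W^{k+1}=A^T\big(\hat Y_1^k+\kappa(Y_1^k-\hat Y_1^{k-1})\big)-G^{k+1}.\tag{10}$$

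The multiplier $\hat Y_2^k$ has been absorbed into the bounded term $G^{k+1}$.

[**Theorem 5**]: All sequences of Algorithm 2 are bounded, and $(L^k,Z^k,E^k)$ converges to a feasible point $(L^*,Z^*,E^*)$ of (2).

(*Proof*): By (9) and (3), the right side of (10) is bounded. Hence $W^k$ is bounded, and so are $Y_2^k=G^k+W^k$ and $\hat Y_2^k$. The definition of $W^{k+1}$ and the multiplier updates now show that

$$Z^{k+1}-Z^k,\qquad Z^{k+1}-L^{k+1},\qquad D-AZ^{k+1}-E^{k+1}\qquad\text{are all }O(1/\mu_k).\tag{11}$$

So $Z^k$ converges, $L^k\to Z^*$, and $E^k\to D-AZ^*$. ∎

[**Theorem 6**]: Let both multipliers satisfy (H). Every accumulation point of Algorithm 2 is feasible, has $\hat Y_j^*=Y_j^*$ for $j=1,2$, and satisfies

$$Y_1^*\in\partial h(E^*),\qquad Y_2^*-W^*\in\partial\hat g(L^*),\qquad A^TY_1^*-Y_2^*=A^TA\,W^*$$

for some accumulation point $W^*$ of $\{W^k\}$. In particular, it satisfies (5) if $\mu_k(Z^{k+1}-Z^k)\to0$.

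(*Proof*): Take a further subsequence on which $W^k$ converges. Pass to the limit in (9) and (10), using Theorem 5 and Lemma 2. The limit of (10) is $(I+A^TA)W^*=A^TY_1^*-(Y_2^*-W^*)$. ∎

[**Theorem 7**]: In Algorithm 2, the distance from $(L^K,Z^K,E^K)$ to its limit is $O(\kappa^{-K})$. Consequently, the squared length of the $K$th step is $O(\kappa^{-2K})=O(1/K)$.

(*Proof*): Sum the first estimate in (11) over $k\ge K$, and then use the other two. ∎

### C. Two remarks on the formulation in [1]

*The displayed rate inequalities.* Inequalities [1, (48), (63)] bound the smallest squared step by $B_K/(\eta K)$. Here $B_K$ is the augmented Lagrangian at the initial point minus its value at the $K$th iterate. The penalty and multipliers to be used in $B_K$ are not specified. We take those used to compute the $K$th iterate.

If $D\ne0$, the first value tends to infinity with $\mu_{K-1}$, while the second stays bounded. Theorems 4 and 7 therefore give these inequalities for all large $K$, with any fixed $\eta>0$. If $D=0$, both sides vanish.

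Small $K$ must be excluded. In Algorithm 1, take $D=4$, $g(t)=\min(t,1)$, $\lambda=1$ and $\mu_0=1/8$. Then $L^1=4$ is a minimizer of the first subproblem, and the iterates stay at the optimum $(4,0)$. The first squared step is $16$, but $B_1=0$.

*The thresholding formula.* In [1, (12)], the $L$-step at $P=U\operatorname{diag}(\sigma_i)V^T$ is computed as $U\operatorname{diag}(\max(\sigma_i-w_i/\mu,0))V^T$, where $w_i\in[0,m]$ is a supergradient of $g$ at $\sigma_i$. This need not be an exact minimizer. It still satisfies $\|\mu(P-L)\|\le M$, so Theorems 1, 2, 4, 5 and 7 hold for it with the same proofs. The counterexamples below also cover both versions of the step.

## V. COUNTEREXAMPLES

In this section all matrices are $1\times1$. Thus $h(E)=\lambda|E|$ and $|G^k|\le m$. If the argument of an $E$-step exceeds $\lambda/\mu_k$, that step subtracts $\lambda/\mu_k$, and the associated new multiplier equals $\lambda$. The proofs apply equally to Clarke's subdifferential.

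### A. RPCA

[**Theorem 8**]: Let $\{\mu_k\}$ be any positive sequence with $S=\sum_k1/\mu_k<\infty$. Suppose that all supergradients of $g$ on $[mS,4mS]$ exceed $\lambda$, and let $D=2mS$. Then Algorithm 1 has $Y^k=\hat Y^k=\lambda$ for all $k\ge1$, and $(L^k,E^k)$ converges. Its limit does not satisfy (4) with any multiplier.

(*Proof*): Note that $\lambda<m$. Suppose that $0\le E^k\le m\sum_{j<k}1/\mu_j$ and $\hat Y^k\in\{0,\lambda\}$, as is true for $k=0$. The argument $P=D-E^k+\hat Y^k/\mu_k$ of the $L$-step then satisfies

$$[P-m/\mu_k,\ P+m/\mu_k]\subset[mS,4mS].$$

The interval on the left contains both $P$ and $L^{k+1}$, so $\lambda<G^{k+1}\le m$. The argument of the $E$-step is $E^k+G^{k+1}/\mu_k>\lambda/\mu_k$. Therefore

$$E^{k+1}=E^k+(G^{k+1}-\lambda)/\mu_k,\qquad Y^{k+1}=\lambda.$$

Since $\beta_0=0$, (3) gives $\hat Y^{k+1}=\lambda$ for every $k\ge0$. This completes the induction.

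The sequence $E^k$ increases to some $E^*\in(0,mS]$, and $L^k\to L^*=D-E^*\in[mS,2mS]$. Now $\partial h(E^*)=\{\lambda\}$, whereas every element of $\partial\hat g(L^*)$ exceeds $\lambda$. ∎

For an explicit run, take $g(t)=2\min(t,20)$, $\lambda=1$, $\mu_k=2^k$ and $D=8$. For $k\ge2$, the iterates are

$$L^k=6+2^{1-k},\qquad E^k=2-2^{1-k},\qquad Y^k=\hat Y^k=1.$$

The limiting multiplier is $1$, but $\hat g'(6)=2$.

The theorem also applies to the piecewise regularizer [1, (13)] with $(a_1,a_2)=(0.1,0.2)$ and $(p_1,p_2,p_3)=(5,50,60)$. Its slopes on $[0,50]$ lie in $[0.2,2]$, so one may take $\lambda=0.1$, $\kappa=1.2$, $\mu_0=1$ and $D=24$. For any summable sequence $\{1/\mu_k\}$, one may take $g(t)=2\min(t,9S)$ and $\lambda=1$.

### B. LRR

The regularizer [1, (13)] is constant beyond $p_3$. The next theorem therefore applies to it for every choice of $\lambda$, $\mu_0$ and $\kappa$.

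[**Theorem 9**]: Let $g$ be constant on $[p,\infty)$, let $A=1$, and choose $D$ so large that

$$D>2\kappa\lambda S,\qquad(1-\kappa^{-2})D/2>p+m/\mu_0.$$

Then both sequences $\hat Y_1^k$ and $\hat Y_2^k$ of Algorithm 2 are eventually constant. The primal limit does not satisfy (5) with any multipliers.

(*Proof*): We show by induction that $G^k=0$ and $Y_1^k=\hat Y_1^k=\lambda$ for $k\ge1$, and that

$$W^1=\mu_0D/2,\qquad W^2=(1+\kappa)\lambda/2,\qquad W^k=\lambda/2\quad(k\ge3).\tag{12}$$

The first iteration gives $L^1=G^1=0$ and $Z^1=D/2$. It also gives $Y_1^1=\hat Y_1^1=\lambda$, because $D/2>\lambda/\mu_0$.

Assume the claim up to $k$. Then $Y_2^j=W^j>0$ for $1\le j\le k$, and $0=Z^0<Z^1<\dots<Z^k$. We have $\hat Y_2^1>0$, and for $k\ge2$,

$$\hat Y_2^k\ge-W^{k-1}\ge-\mu_{k-2}Z^k .$$

So the argument of the $L$-step is at least $(1-\kappa^{-2})Z^k>p+m/\mu_0$. Both this argument and $L^{k+1}$ lie where $g$ is constant, which gives $G^{k+1}=0$. Equation (10) now gives the value of $W^{k+1}$ in (12). Hence

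$$Z^{k+1}\le D/2+\kappa\lambda S<D.$$

The argument of the $E$-step thus exceeds $\lambda/\mu_k$, and $Y_1^{k+1}=\hat Y_1^{k+1}=\lambda$. This completes the induction.

It follows that $\hat Y_2^k=\lambda/2$ for $k\ge4$. In the limit, $L^*=Z^*>p$ and $E^*=D-Z^*>0$. Conditions (5) would force $\lambda=Y_1=Y_2=\hat g'(L^*)=0$. ∎

## VI. CONCLUSION

For both models, the proximal steps produce bounded subgradients, so the $k$th primal step has length $O(1/\mu_k)$. This gives boundedness, feasibility of the limit and a geometric rate, with no estimate of the augmented Lagrangian. The same bound limits the distance that the iterates can travel, and they may converge before reaching a stationary point. The KKT assertion of [1] therefore needs a further hypothesis or slower penalties. The Appendix treats slower penalties for RPCA. We do not prove the corresponding statement for LRR.

## APPENDIX

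We now keep the Cauchy hypothesis and the conclusion of Theorem 3 of [1], and change only the penalties. The $L$-steps are exact. Together with Theorem 8, the result below shows that, for penalties bounded away from zero, the assertion holds for all instances if and only if $\sum_k1/\mu_k=\infty$.

We use one result of Lewis and Sendov [8, Theorem 7.1]. Let $f:\mathbb R^n\to\mathbb R$ be invariant under signed permutations, and let $Y\in\partial(f\circ\sigma)(L)$. Then $L=U\operatorname{diag}(\sigma(L))V^T$ and $Y=U\operatorname{diag}(y)V^T$ for some orthogonal $U,V$ and some $y\in\partial f(\sigma(L))$. Steps 4 and 5 below are a discrete form of the standard non-escape argument; see [9, Section 3.3].

[**Theorem 10**]: Run Algorithm 1 with any penalties satisfying $\underline\mu:=\inf_k\mu_k>0$. Then all its sequences are bounded. If, in addition, $\sum_k1/\mu_k=\infty$ and $\{\hat Y^k\}$ is Cauchy, then every accumulation point satisfies (4), with $\hat Y^*=Y^*$.

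(*Proof*): Relations (7) and (8), Theorem 1 and Lemma 2 hold for arbitrary positive penalties.

*Step 1: boundedness.* Since $g$ is nondecreasing, (6) with $H=-tL^k$ and $t\downarrow0$ gives $\langle G^k,L^k\rangle\ge0$. Convexity gives $\langle Y^k,E^k\rangle\ge h(E^k)\ge\lambda\|E^k\|$. With $C=M(\|D\|+4M/\underline\mu)$, (7) and (8) yield

$$\langle W^k,E^k\rangle\le\langle G^k,L^k+E^k\rangle-\lambda\|E^k\|\le C-\lambda\|E^k\|.$$

If $\|E^k\|>C/\lambda$, then $\langle E^k-E^{k-1},E^k\rangle<0$, and so $\|E^k\|<\|E^{k-1}\|$. By induction, $\|E^k\|\le C/\lambda$ for all $k$. By (8), $L^k$ is bounded as well.

From now on, assume the additional hypotheses. By Lemma 2, $Y^k$ and $\hat Y^k$ have a common limit $Y^*$, and $D-L^k-E^k\to0$. Call $E$ *critical* if $(D-E,E,Y^*)$ satisfies (4). By (7),

$$\text{if }E^k\to E\text{ and }W^k\to0\text{ along a subsequence, then }E\text{ is critical.}\tag{13}$$

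Put $F(E)=\hat g(D-E)+h(E)$ and $F_k=F(E^k)$.

*Step 2: approximate descent.* Apply (6) to the $L$-step with

$$H=D-E^k-L^{k+1}=(W^{k+1}+o(1))/\mu_k.$$

This gives the first line below. Convexity of $h$ gives the second, and the Lipschitz bound on $\hat g$ gives the third:

$$\begin{aligned}
\mu_k\big[\hat g(L^{k+1})-\hat g(D-E^k)\big]&\le-\langle G^{k+1},W^{k+1}\rangle+\tfrac12\|W^{k+1}\|^2+o(1),\\
\mu_k\big[h(E^{k+1})-h(E^k)\big]&\le\langle Y^{k+1},W^{k+1}\rangle,\\
\mu_k\big[\hat g(D-E^{k+1})-\hat g(L^{k+1})\big]&\le M\|Y^{k+1}-\hat Y^k\|=o(1).
\end{aligned}$$

Adding them, we find numbers $0\le\varepsilon_k\to0$ such that

$$\mu_k(F_{k+1}-F_k)\le\varepsilon_k-\tfrac12\|W^{k+1}\|^2.\tag{14}$$

*Step 3: $F$ takes finitely many values at critical points.* Let $E$ be critical and put $L=D-E$. Since $h$ is a norm, $h(E)=\langle Y^*,E\rangle$. The Lewis–Sendov theorem, applied to $f(x)=\sum_ig(|x_i|)$, gives

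$$F(E)=\langle Y^*,D\rangle+\sum_i\big(g(\sigma_i)-y_i\sigma_i\big),\qquad\sigma_i=\sigma_i(L).$$

If $\sigma_i=0$, the summand is $g(0)$. Otherwise, $y_i\ge0$ is a supergradient of $g$ at $\sigma_i$, and the summand equals $\max_{t\ge0}(g(t)-y_it)$. Such a $y_i$ is a singular value of the fixed matrix $Y^*$. So each summand has at most $n+1$ possible values.

*Step 4: $F_k$ converges.* If not, choose $v$ strictly between $\liminf F_k$ and $\limsup F_k$ and different from the values in Step 3. Then $F_k\le v<F_{k+1}$ for infinitely many $k$. Along these indices, (14) gives $W^{k+1}\to0$ and $F_{k+1}\to v$. By Step 1 and (13), there is a critical point with value $v$, which is a contradiction.

*Step 5: every accumulation point $\bar E$ of $\{E^k\}$ is critical.* Suppose that $\bar E$ is not. By (13), there are a closed ball $B$ of radius $\rho>0$ about $\bar E$ and a number $c>0$ such that $\|W^{k+1}\|\ge c$ for all large $k$ with $E^{k+1}\in B$. For all sufficiently large such $k$, (14) gives

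$$F_k-F_{k+1}\ge\frac{\|W^{k+1}\|^2}{4\mu_k}\ge\max\Big\{\frac{c^2}{4\mu_k},\ \frac c4\|E^{k+1}-E^k\|\Big\}.$$

Since $\sum_k1/\mu_k=\infty$ and $F_k$ converges, the sequence cannot eventually stay in $B$. Hence there are arbitrarily large $i<j$ with $E^i\notin B$, with $E^{i+1},\dots,E^j\in B$, and with $\|E^j-\bar E\|\le\rho/2$. Summing the last display gives

$$F_i-F_j\ge\tfrac c4\|E^j-E^i\|\ge c\rho/8,$$

which contradicts Step 4. ∎
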